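\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\diam}{diam}

\title{Divergence Exponents for Zero-Delay Estimation Near the Capacity of MIMO Gaussian Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An unstable Gauss-Markov source is tracked with zero delay over a multiple-input multiple-output (MIMO) Gaussian channel with noiseless feedback. The source is controllable, has no eigenvalue on the unit circle, and has a diagonalizable unstable part. We study the least mean square error $D(\delta)$ over all causal codes, linear or not, when the average power exceeds by $\delta$ the level at which the capacity equals the source's instability rate. For one unstable eigenvalue and $n\ge2$ active subchannels of equal gain, we prove that $D(\delta)=\delta^{-2n+o(1)}$ as $\delta\to0$. The causal rate-distortion bound gives only $\delta^{-1}$. For a vector source and equal gains, let $\nu$ be the growth rate of the fastest mode divided by the capacity of one subchannel. The exponent is $1$ if $\nu\le1$, is $2\nu$ if $\nu\ge3/2$, and lies between $2\nu$ and $3$ otherwise. We also bound the exponent for arbitrary gains, and determine it when one mode dominates and the gains are sufficiently balanced.
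\end{abstract}

\section{Introduction}

A remote controller needs a current estimate of its plant, and the link from the sensor often has little power to spare. A designer therefore has two questions: how much power keeps the estimation error finite, and how large the error is just above that level. This paper is about the second question.

Block codes approach capacity by accepting a long delay, during which the uncertainty about an unstable source grows exponentially. With feedback, the recursive code of Schalkwijk and Kailath (SK) \cite{SK} avoids blocks. Its streaming version is optimal for a scalar source and a scalar additive white Gaussian noise (AWGN) channel \cite{tatikonda}.

Han, Sabag, Kostina and Hassibi \cite{han1} treated vector sources over channels with a single input or a single output. They proved that finite error is possible exactly when the capacity exceeds the sum of the logarithms of the unstable eigenvalue moduli. On channels of higher rank, linear codes can miss this threshold \cite{han2}. Zaidi et al.\ \cite{zaidi} gave a sufficient condition for time-varying linear codes. Jin et al.\ \cite{jin} characterized time-invariant linear codes by majorization inequalities, for sources with a cyclic unstable part. Nonlinear codes are known to reach the capacity threshold in stabilization problems: see Kumar et al.\ \cite{kumar} for Gaussian product channels, and the anytime framework of Sahai and Mitter \cite{sahai}.

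These results decide whether the error is finite. The standard lower bound on its size is the causal rate-distortion bound \cite{gorbunov,kostina}. It sees the channel only through its capacity, and for a scalar source it is of order $1/\delta$ at excess power $\delta$. Khina et al.\ \cite{khina} obtained upper bounds for bandwidth expansion from Shannon-Kotel'nikov curves, which operate at a gap from capacity.

We find the exponent with which the optimal error diverges for a large class of sources and channels. The class includes every unstable scalar source on every channel with equal gains. The exponent depends on the strongest subchannel as well as on the capacity. It jumps above $2$ as soon as one mode grows faster than that subchannel's rate.

Our converse uses Borell's isoperimetric theorem \cite{borell}. Our code drives the SK recursion with a curve that is repeatedly redrawn at no cost in power. Its sorting stage adapts posterior matching \cite{shayevitz}, and its exact cancellation of moments adapts the fixed-point method for spherical designs of \cite{brv}.

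Section \ref{sec:setup} gives the model, Section \ref{sec:main} the results, and Section \ref{sec:proofs} the proofs.

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a subset of $\RR$. The letter $K$ denotes a positive constant that may change from line to line but never depends on $\delta$ or on time.

\section{Problem Setup}\label{sec:setup}

\begin{definition}[MIMO AWGN channel]
The output is $Y_t=HX_t+Z_t$, where $H\ne0$ and the $Z_t$ are i.i.d.\ centered Gaussian vectors with nonsingular covariance.
\end{definition}

After whitening and a singular value decomposition, we may take $H$ diagonal with entries $h_1\ge h_2\ge\dots>0$, and $Z_t\sim\mathcal N(0,I)$.

\begin{definition}[Gauss-Markov source]
The state obeys $S_{t+1}=AS_t+W_t$, where $S_0,W_0,W_1,\dots$ are i.i.d.\ $\mathcal N(0,Q)$ and independent of the channel noise.
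\end{definition}

The following assumptions hold throughout.

\begin{assumption}\label{as1}
The pair $(A,Q)$ is controllable.
\end{assumption}
\begin{assumption}
The matrix $A$ has an eigenvalue outside the unit circle and none on it.
\end{assumption}
\begin{assumption}\label{as3}
The unstable part of $A$ is diagonalizable over $\mathbb C$.
\end{assumption}

For an unstable source, these follow from the assumptions of \cite{han1}. We require neither linearity nor time invariance of the code.

\begin{definition}[Zero-delay feedback code]
The input $X_t$ is a function of $(S^t,Y^{t-1})$, and the estimate $\hat S_t$ is a function of $Y^{t-1}$. The power and the error of the code are
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|X_t|^2
\qquad\text{and}\qquad
\limsup_{t\to\infty}\E|S_t-\hat S_t|^2 .
\]
\end{definition}

Let $r_1\ge\dots\ge r_k>0$ be the logarithms of the moduli of the unstable eigenvalues, and let $R=\sum_ir_i$. Let $p_*$ be the power at which the Shannon capacity equals $R$. Water-filling at $p_*$ has a level $w$ and activates $n$ subchannels, with powers and rates
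\[
p_j=w-h_j^{-2}>0,\qquad c_j=\tfrac12\log(wh_j^2),\qquad \sum_{j\le n}c_j=R .
\]
Let $D(\delta)$ be the infimum of the error over codes of power at most $p_*+\delta$. We write $\underline\gamma$ and $\overline\gamma$ for the lower and upper limits of $\log D(\delta)/\log(1/\delta)$ as $\delta\downarrow0$.

\section{Main Results}\label{sec:main}

The first result covers vector sources and active subchannels of equal gain.

\begin{theorem}[Equal gains]\label{th:equal}
Suppose that $h_1=\dots=h_n$, and let $\nu=r_1/c_1=nr_1/R$.
\begin{enumerate}
\item If $\nu\le1$, then $D(\delta)=\Theta(1/\delta)$.
\item If $\nu\ge3/2$, then $D(\delta)=\delta^{-2\nu+o(1)}$.
\item If $1<\nu<3/2$, then $2\nu\le\underline\gamma\le\overline\gamma\le3$.
\end{enumerate}
In particular, $D(\delta)=\delta^{-2n+o(1)}$ when $k=1$ and $n\ge2$.
\end{theorem}

The channels of \cite{han1} have $n=1$ and fall under the first case. A scalar source on two identical subchannels, the example used in \cite{han2} to separate linear from nonlinear codes, has exponent exactly $4$.

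The second result allows unequal gains.

\begin{theorem}[One dominant mode]\label{th:dominant}
Suppose that $r_1>c_1$ and $r_2+\dots+r_k\le c_n$. Then
\[
2r_1/c_1\le\underline\gamma\le\overline\gamma\le\max\{2r_1/c_1,\ n+1\}.
\]
If also $r_1\ge(n+1)c_1/2$, then $D(\delta)=\delta^{-2r_1/c_1+o(1)}$.
\end{theorem}

For $k=1$ and $n\ge2$, the exponent is thus $2R/c_1$ whenever the mean of $c_2,\dots,c_n$ is at least $c_1/2$. On any fixed channel of rank at least two, this holds for all sufficiently unstable scalar sources.

Both theorems follow from bounds that apply to every channel. An \emph{allocation} is a random partition $(\cJ_1,\dots,\cJ_k)$ of $\{1,\dots,n\}$, with empty parts allowed, such that $\E\sum_{j\in\cJ_i}c_j=r_i$ for each $i$. Let $n_i$ be the largest size that $\cJ_i$ takes with positive probability. Let $g_i=\E\max_{j\in\cJ_i}c_j$, where an empty maximum is $0$.

\begin{theorem}[General bounds]\label{th:general}
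\leavevmode
\begin{enumerate}
\item (Achievability) Fix an allocation. If every $n_i$ is $1$, then $D(\delta)=O(1/\delta)$. Otherwise
\[
\overline\gamma\le\max_{i:\,n_i\ge2}\max\{2r_i/g_i,\ n_i+1\}.
\]
\item (Converse) For small $\delta$, $D(\delta)\ge1/(K\delta)$. If $r_1>c_1$, then $\underline\gamma\ge2r_1/c_1$.
\end{enumerate}
\end{theorem}

Giving all subchannels to mode $i$ with probability $r_i/R$ is always an allocation. Hence $\overline\gamma\le\max\{2R/c_1,n+1\}$, and finite error is possible if and only if the capacity exceeds $R$. This contains the threshold statements of \cite[Ths.\ 1, 2]{han1}.

The exponent has the following intuitive explanation. A code that wastes only $\delta$ has typical error at least $\delta^{-1/2}$, and its outputs are nearly Gaussian. With Gaussian outputs, a binary question about the source stays undecided for $j$ uses with probability at least about $e^{-c_1j}$, however many subchannels there are. Meanwhile the two answers move apart by the factor $e^{r_1j}$. The spare power can settle the question only once this probability has fallen to $\delta$. Such events contribute $\delta\cdot\delta^{-1}e^{2r_1j}=\delta^{-2r_1/c_1}$ to the error.

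\section{Proofs}\label{sec:proofs}

We first construct the code, then prove the converse, and then deduce Theorems \ref{th:equal} and \ref{th:dominant}. Throughout, $\delta$ is sufficiently small.

\subsection{Proof of Theorem \ref{th:general}: Achievability}

\subsubsection{Preliminaries}
The stable part of the source is estimated by zero. If $v^*A=\lambda v^*$, the real and imaginary parts of $(|\lambda|/\lambda)^tv^*S_t$ each obey
\begin{equation}\label{eq:mode}
U_{t+1}=|\lambda|U_t+\xi_t,
\end{equation}
with independent centered Gaussian $\xi_t$ of bounded variance. By Assumption \ref{as3}, $k$ such scalar modes determine the unstable part through uniformly bounded linear maps. We code them separately.

Group the channel uses into frames of length $n!$. Give each frame the partition that is furthest behind its expected count under the allocation. All counts then stay within a constant of their expectations. Fix mode $i$ and write $r=r_i$, $g=g_i$, $N=n_i$.

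If $N=1$, send the scaled innovation at power $p_j+\delta/n$ whenever the mode holds subchannel $j$. Each use multiplies the error variance by at most $e^{-2c_j}(1-\delta/K)$. Noise that entered $t$ instants ago thus contributes at most $K(1-\delta/K)^t$, and the error is $O(1/\delta)$.

Now let $N\ge2$, so that $r>g$. A \emph{step} is a fixed number of frames. It acts on a vector $G\in\RR^N$, written in an orthonormal basis known to both ends. At each channel use, every subchannel $j$ held by the mode serves a different coordinate $x$. The encoder sends $\sqrt{p_j}\,x$ and makes the SK update
\[
x\ \mapsto\ e^{c_j}x-\sqrt{1-e^{-2c_j}}\,Y_j=e^{-c_j}x-\sqrt{1-e^{-2c_j}}\,Z_j .
\]
A whole step therefore maps $G$ to $T(G)$, where
\begin{equation}\label{eq:step}
T(x)=\Lambda(x-y),\qquad y=\Gamma G+\Lambda^{-1}\Gamma^{1/2}Z,\qquad \Gamma=I-\Lambda^{-2}.
\end{equation}
Here $\Lambda$ is diagonal in the chosen basis, $Z\sim\mathcal N(0,I)$, and both ends know $y$.

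Since $1-e^{-2c_j}=p_j/w$, the excess energy $p_j(x^2-1)$ of one use is $w$ times the expected drop in $x^2$. The expected energy of a step in excess of the nominal powers $p_j$ is thus
\begin{equation}\label{eq:energy}
w\,(G^{\mathsf T}\Gamma G-\operatorname{tr}\Gamma).
\end{equation}
Let $J=\det\Lambda$. Let $\PP^*$ be the reference law under which each $y$ is $\mathcal N(0,\Gamma)$ given the past. By direct computation, the density of $y$ given $G$ relative to this law is
\begin{equation}\label{eq:ratio}
J\exp\big((|G|^2-|T(G)|^2)/2\big).
\end{equation}

We use two kinds of step. In an \emph{even} step the subchannels rotate over all $N$ coordinates within each frame, so $\Lambda$ is a multiple of $I$. In a \emph{directed} step the best subchannel held stays on the first coordinate and the others rotate over the rest. Then the last $N-1$ entries of $\Lambda$ are equal and do not exceed the first.

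Because $r>g$, we can fix the step length so that $4I\preceq\Lambda\preceq KI$. From now on, time and the rates $r,g$ are measured in steps. The number $J_t$ is deterministic, and its product over $j$ consecutive steps is $e^{rj+O(1)}$. Put
\[
\bar g=\min\{g,\ 2r/(N+1)\}.
\]
We must attain the exponent $2r/\bar g$.

\subsubsection{The curves}
Set
\[
L=\log\tfrac1\delta,\quad m=\lceil L^{0.6}\rceil,\quad b=\lceil L^{0.7}\rceil,\quad
\ell=\lceil e^{L^{0.8}}\rceil,\quad M=e^{L^{0.9}},\quad \eta=M^{-1/(2N+4)} .
\]
Each term of the list $L,e^m,e^b,\ell,M,1/\delta$ eventually exceeds every fixed power of the term before it. A quantity is \emph{negligible} if it is $O(\delta^a)$ for every $a$. Let $\cB\subset\RR^N$ be the open ball of radius $L$ about the origin.

The code runs in \emph{epochs} of at most $\lceil1/\delta\rceil$ steps. During an epoch both ends maintain a curve $\varphi_t:\RR\to\overline\cB$, determined by the past outputs. It is updated by
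\[
\varphi_{t+1}(J_ts)=\Pi\,T_t(\varphi_t(s)),
\]
where $\Pi$ is the projection onto $\overline\cB$. We regard $s$ at time $t$ and $J_ts$ at time $t+1$ as the same point. Let $\rho_t=|\varphi_t|$, and call $\cL_t=\{\rho_t<L\}$ the \emph{live set}.

An epoch is divided into \emph{cycles}. A cycle consists of $m$ \emph{mixing stages} of one even step each, followed by one \emph{sorting stage} of $b$ steps. At the start of each stage the curve is \emph{redrawn}, that is, replaced by another curve with the same norm $\rho_t$.

The outputs are \emph{regular} as long as every $|y_t|\le L/4$ and, in each cycle, at most $m/2$ mixing stages have $|y_t|<e^{-m}$. For regular outputs $T_t^{-1}\cB\subset\frac12\cB$, so a point that is not live never becomes live again.

Let $\mu_t$ be the image under $\varphi_t$ of Lebesgue measure on $\cL_t$. Our aim is to keep $\mu_t$ close to Lebesgue measure on $\cB$, which we denote by $\Leb$. A bar over a function or measure denotes its average over rotations. For a signed measure $\mu$, let $\|\mu\|$ be the supremum of $\int f\,d\mu$ over $1$-Lipschitz $f$ that vanish outside $\cB$.

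Redrawing uses two lemmas.

\begin{lemma}[Equidistributed directions]\label{lem:dir}
Let $|\cL|\le\ell$, and let $u:\cL\to[0,\ell]$ and $\rho:\cL\to[0,L]$ be measurable. There is a $\pi M$-Lipschitz map $\omega$ from $\RR$ to the unit sphere of $\RR^N$ such that
\[
\Big|\int_\cL\big[f(u(s),\rho(s),\omega(s))-\E f(u(s),\rho(s),\Omega)\big]ds\Big|\le\ell^K\eta
\]
for all $1$-Lipschitz $f$ with $|f|\le1$, where $\Omega$ is uniform on the sphere.
\end{lemma}

\begin{proof}
Take independent uniform values at the points of $\mathbb Z/M$ and interpolate along shortest geodesics. Each $\omega(s)$ is uniform by rotation invariance, and values more than $2/M$ apart are independent.

Partition the domain of $f$ into at most $\ell^K\eta^{-N-1}$ cells of diameter at most $\eta$. For the indicator of a cell, the integral has mean zero and variance at most $4\ell/M$. For some realization, the absolute values of these integrals therefore sum to at most $\ell^K\eta^{-N-1}M^{-1/2}=\ell^K\eta$. Replacing $f$ by a constant on each cell costs at most $2\ell\eta$.
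\end{proof}

Errors of size $\eta$ would accumulate over $1/\delta$ steps, so we remove their smooth part exactly. Let $\cP$ be the space of polynomials $P$ of degree at most $\ell$ that vanish on $\partial\cB$ and have $\bar P=0$.

\begin{lemma}[Exact cancellation]\label{lem:exact}
Let $\mu$ be a measure on $\cB$ of mass at most $\ell$, with $\|\bar\mu-\Leb\|\le\sqrt\eta$ and $\varepsilon:=\|\mu-\bar\mu\|\le\sqrt\eta$. There is a map $\Xi$ on $\overline\cB$ with $|\Xi(x)|=|x|$ and $\|\Xi-\mathrm{id}\|_{C^1}\le\ell^K\varepsilon$ such that $\int P\circ\Xi\,d\mu=0$ for all $P\in\cP$.
\end{lemma}

\begin{proof}
Assume $\varepsilon>0$. Let $E_a$ range over the standard basis of skew-symmetric matrices, and let $\partial_aP(x)=\nabla P(x)\cdot E_ax$. These polynomials also vanish on $\partial\cB$. Equip $\cP$ with the inner product $(P,P')=\sum_a\int_\cB\partial_aP\,\partial_aP'\,dx$ and its norm $|P|_*$. The Poincar\'e inequality on spheres gives $\|P\|_{L^2(\cB)}\le|P|_*$. Markov's inequality for polynomials then gives $\|P\|_{C^2(\cB)}\le\ell^K|P|_*$.

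Let $\Xi_P(x)=\exp\big(\sum_a\partial_aP(x)E_a\big)x$, which preserves norms. Define a continuous map $V:\cP\to\cP$ by $(V(P),P')=\int P'\circ\Xi_P\,d\mu$. For $|P|_*\le\eta^{1/4}$, Taylor's formula gives
\begin{align*}
(V(P),P)&\ge\int P\,d\mu+\sum_a\int(\partial_aP)^2d\mu-\ell^K|P|_*^3\\
&\ge-\ell^K\varepsilon|P|_*+(1-\ell^K\sqrt\eta)|P|_*^2-\ell^K|P|_*^3 .
\end{align*}
This is positive on the sphere $|P|_*=4\ell^K\varepsilon$. By Brouwer's theorem, $V$ has a zero $P$ inside that sphere. Take $\Xi=\Xi_P$.
\end{proof}

Let $\vartheta(x)\in[0,1)$ be the polar angle of $(x_1,x_2)$ divided by $2\pi$. It is defined off the \emph{axis} $x_1=x_2=0$.

\begin{lemma}[The curves]\label{lem:curves}
As long as the outputs are regular, the curves can be chosen with the following properties, for some constant $K_0$.
\begin{enumerate}
\item We have $\rho_0(s)^2\le K(1+|s|)$ and $\diam\cL_0\le\ell$. At every step, $|\cL_t|\le\ell$ and $\varphi_t$ is $M^{K_0}$-Lipschitz.
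\item At the start of each sorting stage, $\varphi_t$ is within $\ell^K\eta$ of a curve $\varphi^\circ$ that satisfies
\[
\vartheta(\varphi^\circ(s))=F(u(s),\varphi^\circ(s))
\]
off the axis. Here $u:\RR\to[0,u_*]$ is nondecreasing. The function $F(u,x)$ is continuous, nondecreasing in $u$ and radial in $x$. It has $\|F(u,\cdot)\|_{C^2}\le e^{Km}$, $F(0,\cdot)=0$, and $1-2\eta\le F(u_*,\cdot)<1$ on $\overline\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Initial radii.} Let $v_N$ be the area of the unit sphere. Consider the functional
\[
P\mapsto\int_0^LP(\rho)\big(v_N\rho^{N-1}-\eta^{2N}/K\big)d\rho
\]
on polynomials of degree at most $1/\eta$. If $P\ge0$ on $[0,L]$, Markov's inequality shows that $P$ is at least half its maximum on an interval of length $L\eta^2/4$. So the functional is nonnegative on such $P$ when $K$ is large. By the M.~Riesz extension theorem, it is represented by a positive measure on $[0,L]$.

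Add the density $\eta^{2N}/K$ back to this measure. Let $\rho_0(s)$ be the quantile function of the result at $2|s|$, continued by the value $L$. Then $\rho_0$ is $M^K$-Lipschitz and $\diam\cL_0\le KL^N$. The measure $\bar\mu_0-\Leb$ annihilates all polynomials of degree at most $1/\eta$ that vanish on $\partial\cB$. The matching of moments and Jackson's theorem give $\|\bar\mu_0-\Leb\|\le\ell\eta$. Hence $\bar\mu_0\{|x|<\rho\}\ge\rho^N/K$ for $2\le\rho\le L$, which gives $\rho_0(s)^2\le K(1+|s|)$.

\emph{The induction.} In the rest of this proof $t$ counts stages, and $T_t,J_t$ refer to a whole stage. We prove that
\begin{equation}\label{eq:I}
\|\bar\mu_t-\Leb\|\le\sqrt\eta,\qquad|\cL_t|\le\ell,
\end{equation}
and that, after redrawing,
\begin{equation}\label{eq:II}
\|\mu_t-\bar\mu_t\|\le\ell^K\eta,\qquad\int P\,d\mu_t=0\quad(P\in\cP).
\end{equation}
The constant in \eqref{eq:II} will be derived from \eqref{eq:I} alone, so it does not grow with $t$.

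Suppose that both statements hold before stage $t$. For a Lipschitz $f$ vanishing outside $\cB$, put $f_t=f$ and $f_i=J_i\,\bar f_{i+1}\circ T_i$ for $i<t$. These $f_i$ vanish outside $\frac12\cB$, have the same integral as $f$, and satisfy $\|f_i\|_1\le\|f\|_1$. Since $\int f_{i+1}\,d\bar\mu_{i+1}=\int f_i\,d\mu_i$,
\begin{equation}\label{eq:tele}
\int f\,d(\bar\mu_t-\Leb)=\int\bar f_0\,d(\bar\mu_0-\Leb)+\sum_{i<t}\int f_i\,d(\mu_i-\bar\mu_i).
\end{equation}

Call term $i$ \emph{old} if the stages $i+1,\dots,t-1$ include all the mixing stages of some cycle. Translating a radial function by $y$ and averaging over rotations multiplies its Fourier transform by a spherical Bessel function. The modulus of that factor is at most $\min\{1,K(|y||\xi|)^{-1/2}\}$. Apply this to the first such cycle, where at least $m/2$ mixing stages have $|y|\ge e^{-m}$. The linear maps from stage $i$ through those stages have combined norm at most $e^{Kb}$. So an old term has
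\[
|\hat f_i(\xi)|\le\|f\|_1\min\{1,(e^{Kb}/|\xi|)^{m/4}\}.
\]

Truncate the inversion integral at $|\xi|=\sqrt\ell$, and replace the exponential by its Taylor polynomial of degree $\lfloor\ell/2\rfloor$. Then multiply by $1-(|x|/L)^{2\lfloor\ell/4\rfloor}$, which differs from $1$ by at most $4\cdot2^{-\ell/2}$ on the support of $f_i$. The result is a polynomial $P$ of degree at most $\ell$ that vanishes on $\partial\cB$, and $|f_i-P|\le\ell^{-m/10}\|f\|_1$ on $\cB$.

By \eqref{eq:II}, $\int P\,d(\mu_i-\bar\mu_i)=\int(P-\bar P)\,d\mu_i=0$. As $\ell^{-m/10}$ is negligible, the old terms sum to a negligible multiple of $\|f\|_1$. The same argument covers the initial term when $t\ge m$.

At most $2m+2$ terms remain. In each of them the Lipschitz constant of $f_i$ is at most $e^{Kb}$ times that of $f$. This proves the first bound in \eqref{eq:I}. The second follows from $|\cL_t|\le e^{Kb}\mu_{t-1}(\frac12\cB)\le e^{Kb}KL^N$, and the same estimate applies at the steps inside a stage.

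\emph{Mixing stages.} Let $v$ be the first stage of the cycle. Let $u(s)$ be the measure of the part of $\{\rho_v<L/2\}$ to the left of $s$, computed at stage $v$. Its maximum is $u_*\le KL^N$. At a mixing stage $t$, take $\omega$ from Lemma \ref{lem:dir}, form the curve $\rho_t\omega$, and compose it with the map of Lemma \ref{lem:exact}. This gives \eqref{eq:II}.

\emph{Sorting stage.} Let $t=v+m$. Take the image under $\varphi_v$ of Lebesgue measure on $\{s:\rho_v(s)<L/2,\ u(s)\le u\}$. Apply $T_v,\dots,T_{t-1}$, averaging over rotations before and after each map, and multiply by $J_v\cdots J_{t-1}$. By the Bessel bound, a unit point mass becomes a measure whose Fourier transform is at most $e^{Km}\min\{1,(e^{Km}/|\xi|)^{m/4}\}$. The resulting measure therefore has a radial density, which we write as $(1+\eta)F(u,\cdot)$. The $C^2$ norm of $F$ in $x$ and its Lipschitz constant in $u$ are at most $e^{Km}$.

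For radial $f$ we have $(1+\eta)\int fF(u_*,\cdot)\,dx=\int f_v\,d\bar\mu_v$. This differs from $\int f\,dx$ only by the initial term and old terms of \eqref{eq:tele}. So $(1+\eta)F(u_*,\cdot)-1$ is negligible on $\overline\cB$, and $F$ has the stated properties.

Next, let $f(u,x)$ be $1$-Lipschitz, radial in $x$, and zero for $x\notin\cB$. Telescope as in \eqref{eq:tele}, but only over the stages $v,\dots,t-1$ and with $u$ as a parameter. Lemmas \ref{lem:dir} and \ref{lem:exact} bound each term by $\ell^K\eta$, so
\begin{equation}\label{eq:joint}
\int f(u(s),\varphi_t(s))\,ds=\iint f(u,x)\,\partial_uF(u,x)\,du\,dx+O(\ell^K\eta).
\end{equation}
Take $\omega$ from Lemma \ref{lem:dir} and identify the first two coordinates with $\mathbb C$. Writing $F$ as a function of the radius, put
\[
\varphi^\circ=\rho_t\cdot\Big(\sqrt{\omega_1^2+\omega_2^2}\;e^{2\pi\mathrm iF(u,\rho_t)},\ \omega_3,\dots,\omega_N\Big).
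\]
To integrate a test function along $\varphi^\circ$, first replace $\omega$ by a uniform direction using Lemma \ref{lem:dir}, and then apply \eqref{eq:joint}. The substitution $\theta=F(u,x)$ makes the angle uniform on an interval of length between $1-2\eta$ and $1$. Hence the measure of $\varphi^\circ$ is within $\ell^K\eta$ of $\Leb$, and so within $\ell^K\eta$ of its own rotation average. Composing with the map of Lemma \ref{lem:exact} gives \eqref{eq:II} and part 2.

\emph{Lipschitz constants.} A step multiplies the Lipschitz constant by at most $\|\Lambda\|/\det\Lambda\le1/4$. Lemma \ref{lem:exact} multiplies it by at most $2$. So a mixing stage turns a constant $z$ into at most $(z+\pi LM)/2$. A sorting stage raises it to at most $e^{Km}(z+M)$ and then divides it by at least $4^b$. It therefore stays below a fixed power of $M$.
\end{proof}

The choices above are made from nonempty Borel families. By the von Neumann selection theorem, they can be taken universally measurable in the outputs.

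\subsubsection{The diameter of the live set}
We now specify the steps of a sorting stage. Let $\alpha_j$ and $\beta_j$ be the sums, over its first $j$ steps, of the logarithms of the first and last entries of $\Lambda$. The next step is directed if $\alpha_j\le2\beta_j$ and even otherwise. Then
\begin{equation}\label{eq:ab}
\alpha_j\le2\beta_j+K,\qquad\alpha_b\ge\bar gb-K .
\end{equation}
The first bound holds because even steps decrease $\alpha_j-2\beta_j$. For the second, note that $\alpha_j+(N-1)\beta_j=rj+O(1)$. Thus $\alpha_j>2\beta_j$ implies $\alpha_j\ge2rj/(N+1)-K$. From one step after the last such $j$, all steps are directed and $\alpha$ grows at rate $g$.

Let $\cE_j$ be the preimage of $\cB$ under the first $j$ maps $T$ of the stage. These ellipsoids are nested, and their centers $z_j$ lie in $\frac12\cB$. Put $\psi_u=\vartheta-F(u,\cdot)$ modulo $1$, and let $|\psi_u|$ be its distance to the integers.

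Choose $u_j$ with $|\psi_{u_j}(z_j)|\le2\eta$, and let $a_j=\nabla\psi_{u_j}(z_j)$. If $z_j$ lies on the axis, choose any $a_j\neq0$. A directed step aligns its first coordinate with the functional $x\mapsto a_j\cdot x$, carried to the current coordinates. In either kind of step, the width of the ellipsoid in this functional is multiplied by $e^{\alpha_j-\alpha_{j+1}}$.

\begin{lemma}[Tail of the diameter]\label{lem:tail}
Uniformly over the steps $t$ of an epoch and over $1\le x\le\delta^{-K}$,
\[
\PP^*(\text{outputs regular up to }t,\ \diam\cL_t>x)\le\delta^{-o(1)}x^{-\bar g/r}.
\]
\end{lemma}

\begin{proof}
Write $\lesssim$ for an inequality up to a factor $e^{Km}$. Consider one sorting stage with regular outputs, and let $\varepsilon_j=e^{-\alpha_j}$. By \eqref{eq:ab}, $\diam\cE_j\le2Le^{-\beta_j}\lesssim\sqrt{\varepsilon_j}$.

If $0\le f\le1$ on $\cB$ and $\|f\|_{C^2}\lesssim1$, Taylor's formula with a step of length $\sqrt f$ gives $|\nabla f|\lesssim\sqrt f$ on $\frac12\cB$. Apply this to $f=F(u,\cdot)-F(u',\cdot)$ with $u\ge u'$, and also to $1-f$. It follows that
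\begin{equation}\label{eq:slope}
|\nabla\psi_u-\nabla\psi_{u'}|\lesssim|\psi_u-\psi_{u'}|^{1/2}\quad\text{on }\tfrac12\cB .
\end{equation}

Let $\cE^+$ be the closed $\ell^K\eta$-neighborhood of $\cE_b$. Fix $u$ and a point $G\in\cE_b$ at distance $d$ from the axis. We claim that
\begin{equation}\label{eq:claim}
|\psi_u(G)|\lesssim\varepsilon_b/d^2\quad\text{if $\cE^+$ meets the axis or the set }\{\psi_u=0\}.
\end{equation}
This is trivial if $d\le4\diam\cE^+$, so assume otherwise.

Let $a=\nabla\psi_u(G)$, and let $\zeta_j$ be the width of $\cE_j$ in the functional $a$. We have $|a|\lesssim1/d$, so $\zeta_j\lesssim\varepsilon_j/d^2$ as long as $\diam\cE_j\ge d/4$. For later $j$, the Hessian of $\psi_u$ is $\lesssim d^{-2}$ on $\cE_j$. Hence $|\psi_u(z_j)|\lesssim|\psi_u(G)|+\zeta_j+\varepsilon_j/d^2$, and \eqref{eq:slope} gives
\[
|a_j-a|\lesssim\sqrt{|\psi_u(G)|+\zeta_j}+\sqrt{\varepsilon_j}/d^2 .
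\]
Comparing widths in the functionals $a$ and $a_j$ gives
\[
\zeta_{j+1}\le(\varepsilon_{j+1}/\varepsilon_j)\,\zeta_j+2|a_j-a|\diam\cE_j .
\]

Divide by $\varepsilon_{j+1}$ and sum over $j$. With $\zeta=\max_j\zeta_j/\varepsilon_j$ and $\chi=|\psi_u(G)|/\varepsilon_b$, this yields $\zeta\lesssim d^{-2}+\sqrt{\chi+\zeta}$. A zero of $\psi_u$ in $\cE^+$ gives $\chi\lesssim\zeta+d^{-2}$. Since $d\le L$, the two bounds imply $\chi\lesssim d^{-2}$, which is \eqref{eq:claim}.

Say that a point $s_*$ is \emph{straddled} if there are live points $s\le s_*\le s'$. Suppose that this holds at the end of the stage, and let $u=u(s_*)$. Then $\varphi^\circ(s)$ and $\varphi^\circ(s')$ lie in $\cE^+$. Off the axis, we have $\vartheta\le F(u,\cdot)$ at the first point and $\vartheta\ge F(u,\cdot)$ at the second. The segment between them therefore meets the axis, the set $\{\psi_0=0\}$ where $\vartheta$ jumps, or $\{\psi_u=0\}$. By \eqref{eq:claim}, every $G\in\cE_b$ satisfies
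\begin{equation}\label{eq:thin}
\min\{|\psi_0(G)|,|\psi_u(G)|\}\lesssim\varepsilon_b/d^2 .
\end{equation}

We can generate the outputs of the stage under $\PP^*$ by feeding an auxiliary $G\sim\mathcal N(0,I)$ through \eqref{eq:step}. Its final image is standard normal and independent of the outputs. So $G\in\cE_b$ with conditional probability at least $1/2$. Given $d$ and $|G|$, the angle $\vartheta(G)$ is uniform, and $d^2$ is exponentially distributed. Thus \eqref{eq:thin} has probability $\lesssim\varepsilon_b\log(1/\varepsilon_b)$. A point fixed before a cycle is therefore straddled after it, with regular outputs, with conditional probability at most $e^{-\bar gb+Km}$.

Finally, let $t'\le t$ be the earliest start of a cycle with $J_{t'}\cdots J_{t-1}\le x/\ell$. If there is none, or if $t'=t$, then either $x=\delta^{-o(1)}$ or $t'=0$. In the first case the bound is trivial. If $t'=0$, then $\diam\cL_t\le x$.

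In the remaining case, at least $(\log x-o(L))/(r(b+m))$ full cycles lie between $t'$ and $t$. By part 1 of Lemma \ref{lem:curves}, the set $\{\rho_{t'}<L/2\}$ meets at most $K\ell M^{K_0}=\delta^{-o(1)}$ of the intervals $[i,i+1)$. If $\diam\cL_t>x$, the right endpoint of one of them is straddled after each of these cycles. A union bound proves the lemma, because $m=o(b)$.
\end{proof}

\subsubsection{The code}
Fix $\varepsilon>0$, and let $\sigma=\sqrt\delta\,M^{-K_0-1}$ and $\bar x=\delta^{-r/\bar g-\varepsilon}$. Count time from the start of an epoch, and let $\hat U$ be the estimate at that moment. Put
\[
s_t=\sigma J_0\cdots J_{t-1}\,(e^{-rt}U_t-\hat U).
\]
An error in $s_t$ equals $\sigma$ times the corresponding error in $U_t$, up to a bounded factor. We have $s_{t+1}=J_ts_t+\xi'_t$, with independent Gaussian $\xi'_t$ of standard deviation at most $K\sigma$.

In step $t$ the encoder uses $G=\varphi_t(s_t)$, and the decoder uses $\hat s_t=\inf\cL_t$. Between step boundaries the decoder predicts by \eqref{eq:mode}, which costs a constant factor. The epoch ends at the first time $\tau$ at which the outputs are irregular, $\cL_\tau$ is empty, $\diam\cL_\tau>\bar x$, or $\tau=\lceil1/\delta\rceil$. Both ends know $\tau$. Let $d_t=\max\{1,\diam\cL_t\}$.

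A \emph{restart} follows, beginning from the estimate $\hat s_{\tau-1}$. It has one step for each $i=\lceil\log_2d_{\tau-1}\rceil,\dots,1,0$. In that step the encoder uses one subchannel $j$ once, to send $2^{-i}\sigma$ times the current error. The decoder adds $2^iY_j/(\sigma h_j)$ to its estimate, which leaves the error $-2^iZ_j/(\sigma h_j)$.

The next epoch therefore starts with $s_0$ centered Gaussian, with variance in $[1/K,K]$, conditionally on everything before the restart. The first epoch is preceded by the single restart step $i=0$.

\subsubsection{Power and error}
Let $\tilde s_t=s_t+\sum_{i\ge t}\xi_i'/(J_t\cdots J_i)$, so that $\tilde s_{t+1}=J_t\tilde s_t$. This point is used only in the analysis. Let $\tilde G_t=\varphi_t(\tilde s_t)$ and $\Delta_t=\varphi_t(s_t)-\tilde G_t$. Since $|\Delta_t|\le M^{K_0}|s_t-\tilde s_t|$, we have $\E[|\Delta_t|^2;\,t<\tau]\le\delta$. Outside a negligible set of source noise sequences, $M^{K_0}|s_t-\tilde s_t|\le\sqrt\delta$ throughout the epoch.

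By \eqref{eq:step},
\begin{equation}\label{eq:tilde}
T_t(\tilde G_t)=\Lambda^{-1}\tilde G_t-\Lambda\Gamma\Delta_t-\Gamma^{1/2}Z .
\end{equation}
Condition on the past and on all source noise. Expanding the square in \eqref{eq:tilde} shows that \eqref{eq:energy} equals
\[
w\big(|\tilde G_t|^2-\E|T_t(\tilde G_t)|^2+|\Lambda\Gamma^{1/2}\Delta_t|^2\big).
\]
Redrawing preserves norms, so $|\tilde G_{t+1}|\le|T_t(\tilde G_t)|$. Summing up to $\tau$ bounds the expected excess energy of an epoch by $KL^2$.

Equation \eqref{eq:tilde} also gives $|\tilde G_{t+1}|\le|\tilde G_t|/4+K|\Delta_t|+|Z|$. Except with negligible probability, $|\tilde G_t|\le L/16$ and $|y_t|\le L/4$ throughout, and both $s_t$ and $\tilde s_t$ stay live. Each $y_t$ has a bounded conditional density. A cycle thus has more than $m/2$ mixing stages with $|y_t|<e^{-m}$ with probability at most $2^m(Ke^{-2m})^{m/2}$, which is negligible.

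We next transfer Lemma \ref{lem:tail} to the true law. Fix a source noise sequence outside the negligible set above, and compare with the encoder that uses $\tilde G_t$. The log-likelihood ratio of the outputs is a bounded drift plus a martingale with conditionally Gaussian increments of total variance at most $K$. It exceeds $L^{2/3}$ with negligible probability.

For the comparison encoder, the factors \eqref{eq:ratio} telescope while $\tilde s_t$ is live. By Lemma \ref{lem:curves}, the density of $\tilde s_0$ at $s$ is at most $Ke^{-\rho_0(s)^2/2}$. Integrate over those $\tilde s_0$ that are still live at time $t$. The resulting density of the outputs relative to $\PP^*$ is at most $K|\cL_t|\le K\ell$.

Lemma \ref{lem:tail} therefore holds under the true law as well. By the choice of $\bar x$, an epoch ends early with probability at most $\delta^{\varepsilon\bar g/r-o(1)}\le1/2$.

It remains to control the error on the negligible events. If $t<\tau$ and $|s_t-\hat s_t|>\bar x$, then $s_t$ is not live and $|G|=L$. The output $y_t$ then ends the epoch, except with conditional probability $e^{-L^2/K}$. While the epoch lasts, $|s_{t+1}-\hat s_{t+1}|\le K(|s_t-\hat s_t|+\bar x)+|\xi_t'|$. So $q_t=\E[|s_t-\hat s_t|^4;\,t<\tau]$ satisfies $q_{t+1}\le q_t/2+K\bar x^4$, and $q_t\le K\bar x^4$. By the Cauchy-Schwarz inequality, negligible events make negligible contributions to the mean square error.

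Outside those events $|s_t-\hat s_t|\le d_t$. Integrating the tail bound gives
\[
\E\big[|s_t-\hat s_t|^2+d_t^2;\,t<\tau\big]\le\delta^{-o(1)}\bar x^{\,2-\bar g/r},
\qquad
\E\frac{|s_{\tau-1}-\hat s_{\tau-1}|^2}{d_{\tau-1}^2}\le2 .
\]
A restart has at most $KL$ steps, so the second bound limits its expected energy to $KL$. The first bound, summed over the $KL$ possible values of $\tau$, also covers the error at any given time during a restart.

Each epoch has full length with conditional probability at least $1/2$. The expected number of epochs starting in any window of $2/\delta$ steps is thus at most $K$. The excess power is at most $KL^2\delta$, and the mean square error at every time is at most
\[
\sigma^{-2}\delta^{-o(1)}\bar x^{\,2-\bar g/r}\le\delta^{-2r/\bar g-2\varepsilon-o(1)} .
\]
Run the construction with $\delta/L^3$ in place of $\delta$, add the contributions of the modes, and let $\varepsilon\to0$. This proves achievability.

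\subsection{Proof of Theorem \ref{th:general}: Converse}

\subsubsection{Preliminaries}
Let $q$ be the density of the channel output under the water-filling Gaussian input at power $p_*$.

We use Borell's theorem \cite{borell} in the form of \cite[Th.\ 5.1]{kow}. Let $G,G'$ be independent standard normal vectors, let $0<s\le1$, and let $\Psi$ be continuous and concave on $[0,1]$. Among sets $\mathcal A$ of given Gaussian measure, half-spaces minimize
\[
\E\,\Psi\big(\PP(G\in\mathcal A\mid\sqrt{1-s^2}\,G+sG')\big).
\]

The next lemma limits how fast nearly Gaussian outputs can decide a binary question.

\begin{lemma}[Persistence of a binary question]\label{lem:bit}
For each $\beta>e^{c_1}$ there are a constant $K$ and a Lipschitz function $\Psi$, with $u(1-u)\le\Psi(u)\le Ku(1-u)$, such that the following holds. Let a bit $B$ and an input $X$ be jointly independent of the channel noise. Put $u=\PP(B=1)$ and $u'=\PP(B=1\mid Y)$, and let $\kappa$ be the relative entropy of the law of $Y$ with respect to $q$. Then
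\[
\E\Psi(u')\ge\Psi(u)/\beta-K\kappa .
\]
\end{lemma}

\begin{proof}
\emph{The case $\kappa=0$.} Let $\Phi$ be the standard normal distribution function. For $u=\Phi(x)$, let $\Psi_s(u)=\PP(G_1\le x<G_2)$, where $G_1,G_2$ are standard normal with correlation $1-s^2$. Equivalently, $\Psi_s(u)=\E[v(1-v)]$, where $v$ is the posterior probability of a half-space of measure $u$ after the observation in Borell's theorem. Differentiation gives
\[
\Psi_s'(u)=1-2\Phi\big(xs/\sqrt{2-s^2}\big).
\]
So $\Psi_s$ is concave and symmetric about $1/2$, and $(s/\sqrt2)\Psi_1\le\Psi_s\le\Psi_1$, where $\Psi_1(u)=u(1-u)$.

If $\kappa=0$, then $X$ is the water-filling Gaussian. We may realize $B$ as a function of $X$ and one more independent Gaussian coordinate. The output $Y$ is a degraded version of Borell's observation of all these coordinates with parameter $e^{-c_1}$. For a half-space, successive observations multiply their parameters. Jensen's inequality and Borell's theorem therefore give $\E\Psi_s(u')\ge\Psi_{se^{-c_1}}(u)$.

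Fix $\beta_0\in(e^{c_1},\beta)$ and an integer $i_0$ with $(\beta_0e^{-c_1})^{i_0}\ge\sqrt2$. Let $\Psi=\sum_{0\le i<i_0}\beta_0^i\Psi_{e^{-ic_1}}$. Shifting the index gives $\E\Psi(u')\ge\Psi(u)/\beta_0$.

\emph{Small $u$.} Choose $u_0>0$ such that $\Psi(v)\ge\Psi'(0)v/\beta_0$ on $[0,u_0]$. Then
\[
\E\Psi(u')\ge\Psi'(0)\big(u-\PP(B=1,u'>u_0)\big)/\beta_0 .
\]
Since $\Psi(u)\le\Psi'(0)u$, it suffices to bound the last probability by $K\kappa+Ku/\sqrt{\log(1/u)}$.

Let $f_Y$ be the density of $Y$, and let $f$ be its part from the event $B=1$. The set where $f_Y\notin[q/2,2q]$ has probability at most $K\int(\sqrt{f_Y}-\sqrt q)^2\le K\kappa$. The rest of the event $u'>u_0$ lies in $\mathcal A=\{u_0q/2\le f\le2q\}$.

Let $\chi$ be $\log(f/q)$ clipped to $[\log(u_0/2),\log2]$, and let $V(y)=y/\sqrt{1+|y|^2}$. Integration by parts gives
\[
\int_{\mathcal A}f\,V\cdot(\nabla\log f-\nabla\log q)=-\int\chi\operatorname{div}(fV).
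\]
The function $f$ is a mixture of unit Gaussians of total mass $u$, so $f\le u$ and $\int|\nabla f|\le Ku$. Hence $\int_{\mathcal A}f\,V\cdot(-\nabla\log q)\le Ku$. On $\mathcal A$ we have $q\le2u/u_0$, so $V\cdot(-\nabla\log q)\ge\sqrt{\log(1/u)}/K$ there. This gives the required bound. The lemma thus holds for $u$ below some $u_1>0$, and by symmetry for $u>1-u_1$.

\emph{The remaining $u$.} If no $K$ works on $[u_1,1-u_1]$, there are pairs $(B,X)$ with $\kappa\to0$ and $\E\Psi(u')<\Psi(u)/\beta$. By characteristic functions, $X$ converges in law to the water-filling Gaussian. Along a subsequence, $(B,X)$ converges in law. Then $(B,Y)$ converges in total variation by Scheff\'e's lemma, so $\E\Psi(u')$ converges. The limit contradicts the case $\kappa=0$.
\end{proof}

\subsubsection{The typical error}
Fix a code of power at most $p_*+\delta$ and finite error $D$. From here on, $S_t$ and $W_t$ denote the unstable parts. Write $\langle\cdot\rangle$ for the limit of time averages along a fixed free ultrafilter. It is linear, monotone, and shift invariant on bounded sequences.

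Let $\kappa_t$ be the expected relative entropy of the law of $Y_t$ given $Y^{t-1}$ with respect to $q$. Let $\iota_t=I(W_t;S_{t+1}\mid Y^t)$. The relative entropy of $\mathcal N(Hx,I)$ with respect to $q$ is at most $R+(|x|^2-p_*)/(2w)$. Therefore
\[
I(S_t;Y_t\mid Y^{t-1})\le R+(\E|X_t|^2-p_*)/(2w)-\kappa_t .
\]
The differential entropies below are finite for $t\ge k$ by Assumption \ref{as1}, and
\[
h(S_{t+1}\mid Y^t)=h(S_t\mid Y^{t-1})+R-I(S_t;Y_t\mid Y^{t-1})+\iota_t .
\]
They are bounded above because $D<\infty$. Summing over $t\ge k$ gives
\begin{equation}\label{eq:budget}
\langle\kappa_t+\iota_t\rangle\le\delta/(2w).
\end{equation}

Take a mode \eqref{eq:mode} with $|\lambda|=a:=e^{r_1}$, using the real part, and a real $v$ if $\lambda$ is real. Controllability gives $v^*Qv>0$. So the variance $\sigma_t^2$ of $\xi_t$ is at least $1/K$ at one or both of any two consecutive times.

Let $U_t'$ be a conditionally independent copy of $U_t$ given $Y^{t-1}$, and now let $\Delta_t=U_t-U_t'$. Then $\langle\E\Delta_t^2\rangle\le KD$. The variable $\Delta_{t+1}$ is $\xi_t$ plus a term independent of $\xi_t$, and $I(\xi_t;\Delta_{t+1})\le\iota_t$. Let $[\cdot]_x$ denote clipping to $[-x,x]$. Gaussian integration by parts gives
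\[
\sigma_t^2\,\PP(|\Delta_{t+1}|<x)=\E\big[\xi_t[\Delta_{t+1}]_x\big]\le x\,\E\big|\E[\xi_t\mid\Delta_{t+1}]\big|\le x\sigma_t\sqrt{2\iota_t}.
\]
The last step holds because a law with mean $z$ has relative entropy at least $z^2/(2\sigma_t^2)$ with respect to $\mathcal N(0,\sigma_t^2)$. By \eqref{eq:budget},
\begin{equation}\label{eq:typical}
\langle\PP(|\Delta_t|\ge x_0)\rangle\ge1/4\qquad\text{for }x_0=\delta^{-1/2}/K .
\end{equation}
This proves $D\ge1/(K\delta)$.

\subsubsection{The tail of the error}
Suppose that $r_1>c_1$, and fix $\beta\in(e^{c_1},a)$. Let
\[
F(x)=\big\langle\E(1-e^{-|\Delta_t|/x})\big\rangle,\qquad\text{so that}\qquad\langle\PP(|\Delta_t|>x)\rangle\le2F(x).
\]
Let $B(\cdot)$ be an independent stationary binary process on $\RR$ that flips at Poisson rate $1/2$. Thus $\PP(B(z)\ne B(z'))=(1-e^{-|z-z'|})/2$. Put
\[
u_t(x)=\PP\big(B(U_t/x)=1\mid Y^{t-1},B(\cdot)\big),\qquad\tilde F(x)=4\langle\E\Psi(u_t(x))\rangle .
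\]
Since $4\E[u_t(1-u_t)]=\E(1-e^{-|\Delta_t|/x})$, we have $F\le\tilde F\le KF$.

Apply Lemma \ref{lem:bit} conditionally on $Y^{t-1}$ and $B(\cdot)$. The bits $B(U_t/x)$ and $B(U_{t+1}/(ax))$ differ with probability at most $K/x$, and $\Psi$ is Lipschitz. With \eqref{eq:budget}, this gives
\[
\tilde F(ax)\ge\tilde F(x)/\beta-K\delta-K/x .
\]
Because $1<\beta<a$, iteration yields
\begin{equation}\label{eq:iterate}
F(x)\le K\beta^j\big(F(a^jx)+\delta\big)+K/x\qquad(j\ge0,\ x>0).
\end{equation}

Let $x_j=a^jx_0$, and let $J$ be the first index with $F(x_J)\le\delta$. It exists because $D<\infty$. By \eqref{eq:typical} and \eqref{eq:iterate}, $\beta^{-J}\le K\delta$. Concavity of $1-e^{-z}$ gives $F(x_J)\ge F(x_{J-1})/a>\delta/a$. Also, \eqref{eq:iterate} gives $F(x_{J-j})\le K\beta^j\delta+Ka^{j-J}$ for $0\le j\le J$.

Splitting according to the size of $|\Delta_t|$, we get for each $i\le J$
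\begin{align*}
\delta/a<F(x_J)&\le\langle\PP(|\Delta_t|>x_{J-i})\rangle+\sum_{j=i+1}^Ja^{1-j}\,2F(x_{J-j})+a^{-J}\\
&\le\langle\PP(|\Delta_t|>x_{J-i})\rangle+K\delta(\beta/a)^i+KJa^{-J}.
\end{align*}
The last term is at most $K\delta J(\beta/a)^J=o(\delta)$. For a large constant $i$, it follows that $\langle\PP(|\Delta_t|>x_{J-i})\rangle\ge\delta/(2a)$. Hence
\[
D\ge\delta x_{J-i}^2/K\ge a^{2J}/K\ge\delta^{-2r_1/\log\beta}/K .
\]
The constants do not depend on the code. Letting $\beta\downarrow e^{c_1}$ proves the converse.

\subsection{Proof of Theorems \ref{th:equal} and \ref{th:dominant}}

The lower bounds are those of Theorem \ref{th:general}. It remains to choose the allocations.

For Theorem \ref{th:equal} we use McNaughton's wrap-around rule \cite{mcnaughton}. Lay intervals of lengths $\nu_i=r_i/c_1$ end to end on $[0,n)$. Draw $\theta$ uniformly from $[0,1)$, and give subchannel $j$ to the mode whose interval contains $j-1+\theta$. Then $n_i=\lceil\nu_i\rceil$, and $g_i=c_1$ whenever $\nu_i>1$.

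If $\nu\le1$, every $n_i$ is $1$. For $\nu_i>1$ we have $\max\{2\nu_i,\lceil\nu_i\rceil+1\}=\max\{2\nu_i,3\}$. Thus $\overline\gamma\le\max\{2\nu,3\}$, which gives the other two cases.

For Theorem \ref{th:dominant}, the condition $r_1>c_1$ forces $n\ge2$. Give subchannel $n$ to mode $i\ge2$ with probability $r_i/c_n$, and give everything else to mode $1$. Then $n_i=1$ for $i\ge2$, while $2\le n_1\le n$ and $g_1=c_1$. The upper bound follows.

\section{Conclusion and Future Work}

Capacity decides whether an unstable source can be tracked over a Gaussian channel with feedback, but it does not decide the size of the error near the threshold. Under Assumptions \ref{as1}--\ref{as3}, a mode with $r_1>c_1$ forces the exponent to be at least $2r_1/c_1$. This value is attained for equal gains when $r_1\ge3c_1/2$, and under the conditions of Theorem \ref{th:dominant} when $r_1\ge(n+1)c_1/2$.

The exact exponent remains open for equal gains with $1<\nu<3/2$, and for general unequal gains. One obstacle is the curvature of the surfaces $\{\psi_u=0\}$, which makes our code spend part of the best subchannel on tangential directions. Unstable Jordan blocks and the size of the $\delta^{o(1)}$ factor also remain to be treated.

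\end{document}
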